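\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}

\title{Reading the Past from a Network of Binary Synapses:\\
Exact Reconstruction and Optimal Memory Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section*{Abstract}
We ask how much of its own past a network of binary synapses contains when its whole weight matrix can be read. We consider the Amit--Fusi model with $N$ neurons, coding level $f=N^{-\beta+o(1)}$, $0<\beta<1$, potentiation probability $q$, and depression probabilities of sum $cf$. We prove that one snapshot of the weights determines exactly, and without any cue, all the stimuli up to age $(1-o(1))\log(Nf)/(\gamma f^2)$, where
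\[
\gamma=\min(1+c,\ 2c+2q-q^2).
\]
Past this age, the activity of a neuron cannot be guessed even if all other activities are known. An older stimulus can still be recognised, and the optimal recognition lifetime is equivalent to $\big(\frac1\gamma+\frac1{2(q+c)}\big)\log(Nf)/f^2$. Both lifetimes strictly exceed their signal-to-noise values, by factors $2$ and $3/2$ when $q=1$. The gain comes from decoding the recent stimuli first, in order to locate the synapses they have spared.

\section{Introduction}

\citet{AF} introduced a network whose binary synapses learn a stream of random stimuli, each of which partly overwrites its predecessors. They measured the trace of an old stimulus by a signal-to-noise ratio (SNR), with the later stimuli playing the role of noise. \citet{RAA} extended this analysis to familiarity recognition. \citet{AH} included the correlations between synapses, and \citet{DAB} computed capacities for coding levels of order $\log N/N$. In the related \emph{ideal observer} approach \citep{FDA,LG,BF}, one computes the SNR of the overlap between the weights and the modifications requested by a stimulus. The resulting lifetime is often regarded as an upper bound on what a readout can achieve, see \citet[Section 3.2.1]{Fusi}.

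\citet{Helson} replaced the SNR by a statistical test. He estimated the past activity of one neuron by thresholding its synaptic current, and proved lower bounds on the time during which both error probabilities stay small. He computed the spectrum of the current and conjectured that his bounds hold with its second eigenvalue $\lambda_1$, which also governs the SNR. He proposed as a perspective to go beyond one neuron, where correlations between synapses should matter.

Several works show that the weight matrix has exploitable structure. \citet{SDL} derived recall dynamics that account for synaptic correlations. \citet{GKZB} reconstructed patterns from the connectivity of a rectified Hopfield network, with a theory for a bounded number of patterns and no forgetting. The closest rigorous results concern random intersection graphs, in which polynomially many overlapping cliques can be recovered \citep{NRS,GRS}. These cliques are all intact. An old stimulus, in contrast, has been overwritten on all but a polynomially small fraction of its synapses.

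Helson's formulation raises a question that we have not found in this literature. The noise that erases a stimulus consists of other stimuli, and these are stored in the same matrix. Can one decode the noise, and how far into the past can one then see? We answer this at first order for every polynomially small coding level. The stimuli can be peeled off, from the most recent to the oldest, up to a sharp horizon (Theorem~\ref{th:rec}). We deduce the optimal lifetimes for recall and for recognition (Theorem~\ref{th:life}). Neither is the one given by $\lambda_1$.

Two ideas are borrowed from information theory. Decoding strong signals in order to reach weaker ones is successive cancellation \citep{Cover}. Our upper bounds start from the comparison with erasure channels of \citet{PW}.

Section~\ref{sec:model} defines the model and the estimation problems. In Section~\ref{sec:results}, we study a weighted version of the synaptic current, give the erasure comparison, and prove the main results. Section~\ref{sec:disc} discusses their scope. The technical lemmas are proved in Appendix~\ref{app}.

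\section{The model and the estimators}\label{sec:model}

\subsection{The network and its past}

The network has $N$ neurons. We index the stimuli by their \emph{age} $s\ge1$, the last one having age $1$. Intervals of ages are intervals of integers. The activity of neuron $i$ at age $s$ is $x^i_s$, and these variables are i.i.d.\ Bernoulli with parameter $f$. The stimulus of age $s$ is the set $A_s=\{i:x_s^i=1\}$. The \emph{history} of neuron $i$ is $x^i=(x^i_s)_{s\geq1}$, which we identify with the set of ages at which $i$ is active.

Each synapse $(i,j)$, $i\ne j$, has three independent coins at each age, with success probabilities $q^+$, $q^-_{01}$ and $q^-_{10}$. They correspond to the values $(1,1)$, $(0,1)$ and $(1,0)$ of $(x^i_s,x^j_s)$. The synapse is \emph{written} at age $s$ if the coin corresponding to the actual activities succeeds. It is then set to $1$ in the first case (potentiation) and to $0$ in the other two (depression). The observed weight $J^{ij}$ is the value written most recently. This is the stationary network of \citet{Helson}, with one presentation of each stimulus.

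\begin{assumption}\label{ass}
The coding level is $f=N^{-\beta+o(1)}$ with $\beta\in(0,1)$. Moreover $q^+=q\in(0,1]$, $q^-_{01}=af$ and $q^-_{10}=bf$, where $q$ and $a,b\ge0$ are fixed and $c:=a+b>0$.
\end{assumption}

This assumption holds throughout. For a synapse between histories $x$ and $y$, put
\[
\kappa_s^+=qx_sy_s,\qquad \kappa^-_s=af(1-x_s)y_s+bfx_s(1-y_s),
\]
\[
W_t=\prod_{s\le t}(1-\kappa_s^+-\kappa_s^-),\qquad
P_t=\sum_{s\le t}\kappa^+_sW_{s-1},\qquad
D_t=\sum_{s\le t}\kappa^-_sW_{s-1}.
\]
The last $t$ stimuli leave the synapse untouched with probability $W_t$, set it to $1$ with probability $P_t$, and set it to $0$ with probability $D_t$. Given all histories, the weights are independent Bernoulli variables of means $Y:=P_\infty$, and $0\le Y-P_t\le W_t$. We write $n(I)=|x\cap y\cap I|$ for the number of co-activations in a set of ages $I$.

\subsection{Presentation of the estimators}

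The parameters are known, and estimators may be randomised. We consider three tasks.
\begin{itemize}
\item \emph{Reconstruction}: from $J$ alone, list the past stimuli.
\item \emph{Recall} at age $t$: estimate $x^1_t$ from $J$ and the cue $A_t\setminus\{1\}$.
\item \emph{Recognition} at age $t$: from $J$ and a probe $\zeta$, decide whether $\zeta=A_t$ or $\zeta$ is a new independent stimulus.
\end{itemize}
The last two tasks are tests between two hypotheses. For $\delta\in(0,1/2)$, let $t_{\rm recall}(\delta)$ and $t_{\rm recog}(\delta)$ be the first ages at which no test has both error probabilities below $\delta$. Helson's lifetime $t_*$ concerns recall by a threshold on the current $\sum_{j\neq1}J^{1j}x^j_t$. We set
\[
k=Nf,\qquad S_N=\frac{\log k}{f^2},\qquad \gamma_0=2(q+c),\qquad \gamma=\min(1+c,\ 2c+2q-q^2).
\]

\subsubsection*{Main results (informal)}
\textit{All stimuli younger than about $S_N/\gamma$ can be reconstructed without error, and}
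\[
t_{\rm recall}\sim\frac{S_N}{\gamma},\qquad
t_{\rm recog}\sim\frac{S_N}{\gamma}+\frac{S_N}{\gamma_0}.
\]

\subsubsection*{First illustrations}
The mean trace of a stimulus decays like $\lambda_1^t$, where $\lambda_1=1-qf^2-cf^2(1-f)$. Recall uses about $k$ synapses and recognition about $k^2$. Even with independent noise, the SNR therefore falls to order one at ages $S_N/\gamma_0$ and $2S_N/\gamma_0$ respectively. We always have $\gamma_0/2\le\gamma<\gamma_0$. Here are some values, in units of $S_N$.
\begin{center}
\begin{tabular}{|c|cc|cc|}
\hline
 & \multicolumn{2}{c|}{recall} & \multicolumn{2}{c|}{recognition}\\
$(q,c)$ & SNR & optimal & SNR & optimal\\ \hline
$(1,1)$ & $1/4$ & $1/2$ & $1/2$ & $3/4$\\
$(1/2,1/2)$ & $1/2$ & $2/3$ & $1$ & $7/6$\\
$(1/2,1/8)$ & $4/5$ & $1$ & $8/5$ & $9/5$\\ \hline
\end{tabular}
\end{center}

The two terms in $\gamma$ have a heuristic explanation. Suppose that the last $\tau/f^2$ stimuli are known. The number $n$ of co-activations of a synapse is then known, and is approximately Poisson with mean $\tau$. One may keep only the synapses with $n=0$. The signal and the variance per synapse are then both of order $e^{-(1+c)\tau}$. One may instead give each synapse the weight $(1-q)^n$. The signal is then $e^{-(c+2q-q^2)\tau}$ and the variance $e^{-(2q-q^2)\tau}$. The better of the two squared SNRs is $e^{-\gamma\tau}$.

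The difficulty is that the recent stimuli are not given. They must be found, their ages are only found approximately, and their traces can be polynomially larger than the trace we are looking for.

\section{Results}\label{sec:results}

Fix $\eps\in(0,1/2)$ and let $N$ be large. Constants may depend on $\eps,q,a,b,\beta$, and $\tO$ hides powers of $\log N$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-C})$ for every $C$. A \emph{fresh} history is an independent history with i.i.d.\ Bernoulli($f$) coordinates. We use $0^0=1$ and put $T=\lceil f^{-2}\log^2N\rceil$.

\subsection{Weighted synaptic currents}

The stimuli will be found in $R=O(\log^2N)$ blocks of size $\Delta$.

\begin{notation}\label{not}
Let
\[
\Delta=4\Big\lfloor\frac1{4f^2\log N}\Big\rfloor,\quad h=f^2\Delta,\quad
R=\Big\lceil\frac{(1-\eps)S_N}{\gamma\Delta}\Big\rceil+1,\quad
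m=\Big\lfloor\frac{k}{\log^4N}\Big\rfloor.
\]
Let $\eta=N^{-\iota}$ with $\iota=\min(\beta/6,\eps(1-\beta)/3)$, so that $\eta\ge f^{1/5}$ and $\eta\geq k^{-\eps/2}$. Fix an even integer $L_0\ge66/\iota$ and let $d=\lceil3L_0/\beta\rceil$.

If $c\ge(1-q)^2$, let $z=0$. Otherwise let $z=1-q$. Put $\alpha=1+c-z(1-q)$. Then $\gamma=\alpha$ in the first case and $\gamma=\alpha+c$ in the second.
\end{notation}

\begin{definition}\label{def:reg}
Disjoint sets of ages $B_1,\dots,B_\ell$, $0\le\ell\le R$, are \emph{ordered blocks} if each has size $\Delta$ and the sets $K_l=B_1\cup\dots\cup B_l$ satisfy
\begin{equation}\label{eq:order}
[1,l\Delta-\Delta/4]\subset K_l\subset[1,l\Delta+\Delta/4],\qquad l\le\ell.
\end{equation}
Given such blocks (possibly none), a family of histories is \emph{regular} if
\begin{itemize}
\item each member $x$ satisfies $\big||x\cap I|-f|I|\big|\le f^{-1/2}\log^2N$ for all the \emph{test sets} $I=[1,s]$ and $I=B_l\cap[1,s]$, $s\le T$;
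\item any two members satisfy $n[1,T]\le2\log^2N$.
\end{itemize}
\end{definition}

For deterministic blocks, Bernstein's inequality shows that adding a fresh history to a regular family of at most $N$ histories keeps it regular w.o.p. In particular, $N$ fresh histories are regular w.o.p.

\begin{lemma}\label{lem:exp}
Let $t_0\le T/2$, $\tau_0=f^2t_0$ and $\omega_s=cf^2e^{-cf^2(s-t_0)}$. For a regular pair of histories,
\begin{align}
W_s&=\big(1+\tO(\sqrt f)\big)\,e^{-cf^2s}(1-q)^{n[1,s]}\qquad(s\le T),\label{eq:W}\\
Y-P_{t_0}&=e^{-c\tau_0}\Big[\big(1+\tO(\sqrt f)\big)(1-q)^{n[1,t_0]}-\sum_{s=t_0}^{T-1}\omega_s(1-q)^{n[1,s]}\Big].\label{eq:Y}
\end{align}
\end{lemma}
\begin{proof}
Regularity gives $\sum_{u\le s}\kappa^-_u=cf^2s+\tO(\sqrt f)$. As $\kappa_u^-=O(f)$ and $\kappa_u^+\kappa_u^-=0$, this proves \eqref{eq:W}. Next,
\[
Y-P_{t_0}=W_{t_0}-\sum_{t_0<s\le T}\kappa_s^-W_{s-1}+O(W_T),
\]
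and $W_T\le fW_{t_0}$ by \eqref{eq:W}. Since $W_s$ is nonincreasing, summation by parts lets us replace $\kappa^-_s$ by $cf^2$ at a cost $\tO(\sqrt f)W_{t_0}$. Inserting \eqref{eq:W} gives \eqref{eq:Y}.
\end{proof}

A \emph{seed} is a set $Q$ of $m$ neurons. It plays the role of a guessed cue. Let $p_s=|Q\cap A_s|/m$, and call
\[
H=H(Q)=\{s\le T:p_s\ge\eta\}
\]
its set of \emph{heavy} ages. If the histories of $Q$ are regular, counting co-activations gives $\sum_{s\le T} mp_s(mp_s-1)\le2m^2\log^2N$. Hence
\begin{equation}\label{eq:H}
|H|\le4\eta^{-2}\log^2N.
\end{equation}

In the rest of this subsection, we fix ordered blocks $B_1,\dots,B_\ell$ and a seed with \emph{arbitrary} regular histories $(y^j)_{j\in Q}$. Only a fresh history $x$ and the coins are random. This will allow us to search over all seeds. The first lemma says that, outside the heavy ages, co-activations behave like a Poisson process.

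\begin{lemma}\label{lem:poisson}
Let $\rho:[1,T]\to[0,1]$ be such that $1-\rho$ is a linear combination, with bounded coefficients, of $O(\log^2N)$ indicators of test sets. Put $\rho_s=1$ for $s>T$. Let $\mu=\exp(-f^2\sum_s(1-\rho_s))$ and $\bar\mu\ge\max(\mu,1/(\eta m))$. Then w.o.p.
\[
\Big|\frac1m\sum_{j\in Q}\ \prod_{s\in x\cap y^j}\rho_s-\frac\mu m\sum_{j\in Q}\ \prod_{s\in x\cap y^j\cap H}\rho_s\Big|\le\eta^{1/3}\bar\mu .
\]
\end{lemma}

The second lemma will remove the traces of the recent stimuli without using their exact ages. For $\ell>d$, define for a pair of histories
\[
\Psi=\prod_{l=\ell-d+1}^{\ell}\big(\1_{\{n(B_l)=0\}}-e^{-h}\big).
\]

\begin{lemma}\label{lem:cancel}
Let $\ell>d$ and $v\in[0,1]^Q$. With probability $1-O(N^{-11})$,
\[
\Big|\sum_{j\in Q}v_j\Psi(x,y^j)\Big|\le\eta^{-1/6}(1+\|v\|_2).
\]
Moreover, $|\E\Psi(x,y)|\le N^{-L_0}$ for every regular $y$.
\end{lemma}

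Both lemmas are proved in Appendix~\ref{app}. We now define the weighted current. For $\ell>d$, put
\begin{equation}\label{eq:w}
t_0=(\ell-d-1)\Delta,\quad \tau_0=f^2t_0,\quad w=z^{n(K_{\ell-d})}\Psi,\quad \sigma=(qh)^de^{-\alpha\tau_0}.
\end{equation}
For $\ell\le d$, put $t_0=\tau_0=0$ and $w=\sigma=1$. In both cases $|w|\le1$, and our choice of $R$ gives
\begin{equation}\label{eq:slack}
me^{-\alpha\tau_0}\ge me^{-\gamma\tau_0}\ge mk^{\eps-1}\ge1/\eta .
\end{equation}
The \emph{weighted current} from $Q$ onto a neuron $i\notin Q$ is
\[
Z(i,Q)=1+\frac{q+c}{c\,\sigma m}\sum_{j\in Q}\big(w^{ij}J^{ij}-\1_{\{\ell\le d\}}\big).
\]
Computing it requires the stimuli of each block, but not their order within the block. We call $Q$ \emph{admissible} if $H(Q)\cap K_\ell=\emptyset$.

\begin{proposition}\label{prop:Z}
There is a function $F$ on sets of ages, depending on the blocks but not on $Q$, with the following properties. If $Q$ is admissible and $i$ has a fresh history $x$, then with probability at least $1-N^{-10}$,
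\begin{equation}\label{eq:Z}
\Big|Z(i,Q)-\frac1m\sum_{j\in Q}F(x\cap y^j\cap H)\Big|\le\eta^{1/4}.
\end{equation}
We have $F(\emptyset)=O(h)$ and $F(\emptyset)\le F\le1$. The function $g(u)=F(\{u\})-F(\emptyset)$ is nonincreasing, equals $q+O(h)$ for $u\le(\ell+2)\Delta$, and satisfies
\begin{equation}\label{eq:gap}
g(u)-g(u+\Delta/4)\ge q(q+c)h/9\quad\text{for all ages }u\in(\ell\Delta-\Delta/4,(\ell+1)\Delta].
\end{equation}
\end{proposition}

\begin{proof}
We split $wJ=w(Y-P_{t_0})+wP_{t_0}+w(J-Y)$.

\emph{The first term.} Insert \eqref{eq:Y} and expand $\Psi$, writing $\1_{\{n=0\}}=0^n$. Apart from the factor $e^{-c\tau_0}$, we obtain a combination of $O(T)$ products of the form treated in Lemma~\ref{lem:poisson}. The absolute values of the coefficients have bounded sum, and the remainder is at most $\tO(\sqrt f)(z(1-q))^{n[1,t_0]}$. All these products have $\rho=z(1-q)$ on $[1,t_0]$. By \eqref{eq:slack}, the lemma applies to them, and to the bound on the remainder, with $\bar\mu=e^{-(\alpha-c)\tau_0}$.

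Let $e_s$ be the mean of $w(1-q)^{n[1,s]}$ when the co-activation indicators are replaced by independent Poisson variables of mean $f^2$. As $H$ avoids $K_\ell\supset[1,t_0]$, we get w.o.p.
\begin{multline*}
\frac1m\sum_{j}w(Y-P_{t_0})
=e^{-c\tau_0}\Big[e_{t_0}-\frac1m\sum_j\sum_{s=t_0}^{T-1}\omega_se_s(1-q)^{|x\cap y^j\cap H\cap[1,s]|}\Big]\\
+O(\eta^{1/3}e^{-\alpha\tau_0}).
\end{multline*}
For $\ell>d$, the mean $e_s$ factorises as follows. The ages in $[1,t_0]$ contribute $\bar\mu$, and the other $\Delta$ ages of $K_{\ell-d}$ contribute $1+O(h)$. Each of the last $d$ blocks contributes $e^{-h}(1-e^{-qf^2|B_l\cap[1,s]|})$. The remaining ages contribute $(1+O(h))e^{-qf^2(s-t_0)}$. Thus
\begin{equation}\label{eq:es}
e^{-c\tau_0}e_s=(1+O(h))\,\sigma\, r_s\,e^{-qf^2(s-t_0)},\qquad r_s=\prod_{l=\ell-d+1}^\ell\frac{|B_l\cap[1,s]|}{\Delta}.
\end{equation}
For $\ell\le d$, this holds with $r_s=1$. In both cases $e_{t_0}=\1_{\{\ell\le d\}}$. The first term therefore produces the average in \eqref{eq:Z}, up to $\tO(\eta^{1/3})$, with
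\[
F(I)=1-\sum_{s=t_0}^{T-1}\nu_s(1-q)^{|I\cap[1,s]|},\qquad
\nu_s=(1+O(h))(q+c)f^2r_s\,e^{-(q+c)f^2(s-t_0)}.
\]
By \eqref{eq:order}, $r_s\ge1/2$ for $s\ge\ell\Delta-\Delta/4$, and $r_s=1$ for $s\ge(\ell+1)\Delta$. Since $f^2(\ell\Delta-t_0)=O(h)$ and $g(u)=q\sum_{s\ge u}\nu_s$, the stated properties of $F$ and $g$ follow.

\emph{The other two terms.} Let $V=\sum_jz^{2n[1,t_0]}Y$. If $z=1-q>0$, we bound $Y$ by $1$. If $z=0$, only the pairs with $n[1,t_0]=0$ contribute, and they have $Y\le W_{t_0}\le2e^{-c\tau_0}$. In both cases, Lemma~\ref{lem:poisson} gives w.o.p.
\begin{equation}\label{eq:V}
V=O\big(me^{-(2\alpha-\gamma)\tau_0}\big).
\end{equation}
Given $x$, the sum $\sum_jw(J-Y)$ has independent, centred, bounded terms and variance at most $V$. By Bernstein's inequality it is $\tO(1+\sqrt V)$ w.o.p.

The sum $\sum_jwP_{t_0}$ vanishes if $\ell\le d$. Otherwise it equals $\sum_jv_j\Psi(x,y^j)$ with $v_j=z^{n(K_{\ell-d})}P_{t_0}$. The vector $v$ depends only on $x\cap K_{\ell-d}$, so it is independent of the variables $\Psi(x,y^j)$. Also $\|v\|_2^2\le V$. We apply Lemma~\ref{lem:cancel} conditionally on $v$.

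With probability $1-O(N^{-11})$, both sums are thus at most $\eta^{-1/6}(1+\sqrt V)$ in absolute value. By \eqref{eq:slack} and \eqref{eq:V}, this is $\tO(\eta^{1/3}\sigma m)$, which proves \eqref{eq:Z}.
\end{proof}

\subsection{An erasure comparison}

For the upper bounds, fix an age $t_1$ with $2f^{-2}\le t_1=O(S_N)$. Let $\tilde J$ be the weight matrix just before the last $t_1$ stimuli. For each synapse put
\[
\chi=\frac{W_{t_1}^2}{(P_{t_1}+W_{t_1})(D_{t_1}+W_{t_1})}\in[0,1],
\]
with $\chi=0$ if $W_{t_1}=0$. Given the last $t_1$ stimuli, let $G$ be a random set that contains each synapse independently with probability $\chi$. Observing $J$ is then at most as informative as observing $\tilde J$ on $G$.

\begin{lemma}\label{lem:erasure}
\emph{(i)} Let $\Theta$ be a fair bit and $O$ some side information. Allow $(\Theta,O,\tilde J)$ to have any law, provided it is independent of the activities and coins of ages at most $t_1$. Then the mutual informations satisfy
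\[
I(\Theta;\,J,O,A_1,\dots,A_{t_1})\le I(\Theta;\,\tilde J|_G,G,O).
\]
\emph{(ii)} If one end of a synapse has a fixed regular history and the other has a fresh history, then $\E\chi=\tO(e^{-\gamma f^2t_1})$.
\end{lemma}

Part (i) is an instance of the comparison of \citet{PW}. We prove both parts in Appendix~\ref{app}. Recall that the information about a fair bit tends to $0$ if and only if the total variation distance between the two conditional laws does.

\subsection{Main results}

\subsubsection*{Reconstruction}

\begin{theorem}\label{th:rec}
Let Assumption~\ref{ass} hold and let $\eps\in(0,1/2)$.

\emph{(i)} There is a function of $J$ alone whose value, with probability $1-O(N^{-5})$, is a list with the following properties. Every entry is exactly one of the past stimuli $A_s$, and is labelled by an age within $2/(f^2\log N)$ of $s$. Every $A_s$ with $s\le(1-\eps)S_N/\gamma$ is in the list.

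\emph{(ii)} Let $t\ge(1+\eps)S_N/\gamma$. Suppose that one observes $J$ and all the activities $x^i_s$ with $(i,s)\ne(1,t)$. The total variation distance between the laws of this observation given $x^1_t=0$ and given $x^1_t=1$ tends to $0$.
\end{theorem}

\begin{proof}[Proof of (i)]
\textbf{1. The procedure.}
Set aside disjoint groups $U_\ell,U'_\ell$, $0\le\ell<R$, each of $M=\lfloor N/\log^3N\rfloor$ neurons. We call these $o(N)$ neurons \emph{auxiliary}. Note that $fM\sim m\log N$.

Before round $\ell$, we will know the stimuli of $\ell$ ordered blocks on all neurons outside the groups already used. We can then compute $Z(i,Q)$ and check admissibility. Round $\ell$ has three steps.
\begin{itemize}
\item[(a)] For each admissible seed $Q\subset U_\ell$, define its \emph{strength} as the $\lceil fM/2\rceil$-th largest of the values $Z(i,Q)$, $i\in U'_\ell$. Put $E(Q)=\{i\in U'_\ell:Z(i,Q)>q/2\}$.
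\item[(b)] Select $\Delta$ seeds successively. Each has maximal strength among the admissible $Q$ such that $|E(Q)\cap E(Q')|\le fM/2$ for all seeds $Q'$ already selected in this round.
\item[(c)] Each selected seed $Q$ defines a stimulus of the new block. A neuron $i$ outside the groups used so far is declared active in it if $Z(i,Q)>q/2$.
\end{itemize}

We analyse an idealised run, in which each round is given the true activities at the ages already found. It agrees with the real run until the first mistake in step (c). In the idealised run, $B_1,\dots,B_\ell$ depend only on the histories and coins within the groups used before round $\ell$. We condition on these data and assume inductively that the blocks are ordered. The blocks are now deterministic, and all other histories are fresh.

\textbf{2. Estimates for all seeds.}
W.o.p., the histories of $U_\ell$ are regular, and for $U\in\{U_\ell,U_\ell'\}$ and all distinct $u,u'\le T$,
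\begin{equation}\label{eq:sizes}
|A_u\cap U|=(1+o(1))fM,\qquad |A_u\cap A_{u'}\cap U|=\tO(fm+1).
\end{equation}
Call $i\in U'_\ell$ \emph{exceptional} for an admissible $Q$ if \eqref{eq:Z} fails, or if $i$ is active at two or more heavy ages of $Q$. Given the histories of $U_\ell$, these events are independent in $i$. By Proposition~\ref{prop:Z} and \eqref{eq:H}, each has probability at most $N^{-10}+(f|H|)^2=\tO(f^{6/5})$.

Let $m_1=\lceil m\sqrt{\log N}\rceil=o(fM)$. The probability that $Q$ has $m_1$ or more exceptional neurons is at most
\[
\big(eM\,\tO(f^{6/5})/m_1\big)^{m_1}\le N^{-\beta m_1/6}\le N^{-2m}.
\]
There are at most $N^m$ seeds. So w.o.p.\ every admissible seed has fewer than $m_1$ exceptional neurons.

For a non-exceptional neuron, the average in \eqref{eq:Z} equals $F(\emptyset)+p_ug(u)$ if the neuron is active at a heavy age $u$, and $F(\emptyset)$ otherwise. With \eqref{eq:sizes}, this gives for all admissible seeds
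\begin{equation}\label{eq:strength}
\Big|\,\text{strength}(Q)-F(\emptyset)-\max_{u\in H(Q)}p_ug(u)\Big|\le\eta^{1/4},
\end{equation}
where an empty maximum is $0$.

Call an admissible seed \emph{pure of age $u$} if $u\le(\ell+2)\Delta$ and $p_u\ge1-q/10$. By \eqref{eq:H} and \eqref{eq:sizes}, only $\tO(\eta^{-2}(fm+1))=o(m)$ of its neurons are active both at $u$ and at another heavy age. The average in \eqref{eq:Z} is then within $q/10+o(1)$ of $qx_u^i$. Hence, for a pure seed of age $u$,
\begin{equation}\label{eq:pure}
\text{\eqref{eq:Z} implies}\quad \1_{\{Z(i,Q)>q/2\}}=x^i_u .
\end{equation}
In particular, $E(Q)$ differs from $A_u\cap U'_\ell$ by $o(fM)$ neurons. Two pure seeds therefore satisfy the constraint in (b) if and only if their ages differ.

\textbf{3. The new block.}
Suppose that fewer than $\Delta$ seeds have been selected in this round, and that they are pure with distinct ages. Let $u_*$ be the youngest age not yet found. Then $\ell\Delta-\Delta/4<u_*\le(\ell+1)\Delta$.

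By \eqref{eq:sizes}, there is a seed contained in $A_{u_*}\cap U_\ell$, and its only heavy age is $u_*$. It is admissible and pure, so it is a candidate in (b). By \eqref{eq:strength}, the seed actually selected has a heavy age $u$ with
\[
p_ug(u)\ge g(u_*)-2\eta^{1/4}.
\]
Since $\eta^{1/4}=o(h)$, \eqref{eq:gap} forces $u<u_*+\Delta/4$. Then $g(u)$ and $g(u_*)$ both equal $q+O(h)$, so $p_u=1-O(h)$. The selected seed is thus pure. Its age is new, by admissibility and by the constraint in (b).

Let $B_{\ell+1}$ be the set of the $\Delta$ ages obtained. The largest age $\bar u$ of $K_{\ell+1}$ is at least $(\ell+1)\Delta$, so it was found in this round. At that moment we had $\bar u-\Delta/4<u_*\le(\ell+1)\Delta$, and all ages below $u_*$ had been found. This gives both inclusions of \eqref{eq:order} for $K_{\ell+1}$.

\textbf{4. Exactness.}
Condition also on the histories and coins within $U_\ell\cup U'_\ell$. The selected seeds are now fixed, and the neurons treated in (c) are still fresh. By Proposition~\ref{prop:Z} and \eqref{eq:pure}, each decision in (c) is wrong with probability at most $N^{-10}$. The whole run makes at most $NT\le N^4$ decisions. With probability $1-O(N^{-6})$, it therefore recovers all $A_s$, $s\in K_R$, on the non-auxiliary neurons.

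Run the procedure a second time, with a disjoint set of auxiliary neurons. W.o.p., the stimuli of ages at most $T$ have distinct restrictions to the neurons that are auxiliary in neither run. We match the two lists through these restrictions and output the union of each matched pair. This gives $A_s$ in full for every age found in both runs, and these ages include $[1,(1-\eps)S_N/\gamma]$. A stimulus in block $l$ of the first run receives the label $l\Delta$, which is within $5\Delta/4$ of its age.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $t_1=\lceil(1+\eps)S_N/\gamma\rceil-1$. Apply Lemma~\ref{lem:erasure} with $x_t^1$ replaced by a fair bit $\Theta$, and with $O$ the other activities of ages above $t_1$. Couple the two hypotheses by using the same coins and the same other activities.

The two versions of $\tilde J$ can differ only at a synapse that has neuron $1$ as an end and is written at age $t$ under one of the hypotheses. This requires that its other end be active at age $t$, or that one of its depression coins succeed. That event has probability at most $(1+c)f$ and is independent of $G$. The two versions of $\tilde J|_G$ thus differ with probability at most $2N(1+c)f\,\E\chi=\tO(k^{-\eps})$.
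\end{proof}

\subsubsection*{Memory lifetime}

\begin{theorem}\label{th:life}
Under Assumption~\ref{ass}, for every $\delta\in(0,1/2)$,
\[
t_{\rm recall}(\delta)\sim\frac1\gamma\,\frac{\log(Nf)}{f^2},\qquad
t_{\rm recog}(\delta)\sim\Big(\frac1\gamma+\frac1{2(q+c)}\Big)\frac{\log(Nf)}{f^2}.
\]
\end{theorem}

\begin{proof}
\textbf{1. Recall.}
For $t\le(1-\eps)S_N/\gamma$, we look up the entry of the list of Theorem~\ref{th:rec}(i) that agrees with the cue. It is unique w.o.p., so both errors are $O(N^{-5}/f)$. Theorem~\ref{th:rec}(ii) gives the matching upper bound.

\textbf{2. Recognition: a test.}
Run the procedure once, and take $w,t_0,\sigma$ from \eqref{eq:w} with $\ell=R$. Thus $t_0\sim(1-\eps)S_N/\gamma$. We construct a test at age $t=t_0+\lfloor(1-\eps)S_N/\gamma_0\rfloor$. This suffices for all younger ages, because the observer can apply simulated stimuli to $J$.

As before, we use the idealised run and condition on the data within the auxiliary groups. Let $m'=\lfloor k/3\rfloor$. Using only the probe, choose four disjoint sets of $m'$ non-auxiliary neurons, with $I_1,I_1'$ inside the probe and $I_0,I_0'$ outside it. This is possible w.o.p. Put
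\[
X=\frac1{m'^2}\Big(\sum_{I_1\times I_1'}w^{ij}J^{ij}-\sum_{I_0\times I'_0}w^{ij}J^{ij}\Big).
\]
If the probe is new, then $\E X=0$. If it is $A_t$, the histories involved are fresh except for their coordinate $t$, on which $w$ does not depend. In that case
\[
\E X=q\,(1-\E Y)\,\E[wW_{t-1}],
\]
where the expectations on the right are for fresh histories and $\E Y\to q/(q+c)$.

We compute $\E[wW_{t-1}]$ from \eqref{eq:W} and \eqref{eq:es}. Passing from Poisson to Bernoulli co-activations changes each of the $2^d$ terms in the expansion of $\Psi$ by a factor $1+\tO(f^2)$. These errors, and those in \eqref{eq:W}, are negligible compared with $h^d$. We obtain
\[
\E X\asymp\sigma e^{-(q+c)f^2(t-t_0)}\asymp\sigma k^{-(1-\eps)/2}.
\]

We bound the variance under either hypothesis. The computation leading to \eqref{eq:V} gives $\E[w^2J]=O(e^{-(2\alpha-\gamma)\tau_0})$. Suppose that one end of a synapse has a fixed regular history. The conditional mean of $wP_{t_0}$ is at most $N^{-L_0}$ in absolute value by Lemma~\ref{lem:cancel}, and that of $|w|W_{t_0}$ is $O(e^{-\alpha\tau_0})$ by \eqref{eq:W}. So the conditional mean of $wJ$ is $O(e^{-\alpha\tau_0})$. Terms with no common neuron are independent, whence
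\[
\operatorname{Var}X=O\Big(\frac{e^{-(2\alpha-\gamma)\tau_0}}{k^2}+\frac{e^{-2\alpha\tau_0}}k\Big)=\tO(\sigma^2/k).
\]
By Chebyshev's inequality, the test $X>\sigma k^{-1/2+\eps/4}$ has vanishing errors.

\textbf{3. Recognition: reduction to small components.}
For the upper bound, let
\[
t_1=\lceil(1+\eps)S_N/\gamma\rceil,\qquad t=t_1+\lceil S_N/\gamma_0\rceil.
\]
Take independent stimuli $\zeta,\zeta'$ and a fair bit $\Theta$. The probe is $\zeta$, and $A_t$ is $\zeta$ if $\Theta=1$ and $\zeta'$ otherwise. By Lemma~\ref{lem:erasure}(i), it is enough to show that $(\tilde J|_G,G,\zeta)$ does not distinguish the two cases. We are free to reveal further variables.

Put $A=\zeta\cup\zeta'$. Call a synapse \emph{marked} if one of its depression coins of age $t$ succeeds, which has probability at most $cf$. Call a synapse of $G$ \emph{exposed} if both its ends are in $A$, or if it is marked and has an end in $A$. Among the synapses of $G$, only exposed ones can be written at age $t$. By Lemma~\ref{lem:erasure}(ii), their mean number is
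\begin{equation}\label{eq:exposed}
O(N^2f^2\,\E\chi)=\tO(k^{1-\eps}).
\end{equation}
Let $V^*$ consist of $A$ and the ends of the exposed synapses. Let $G^*$ be the graph formed by all synapses of $G$ with both ends in $V^*$. Directions are ignored when we speak of neighbours and components. We claim that, with probability tending to $1$, all components of $G^*$ have fewer than $v_0=\lceil2/\eps\rceil+1$ neurons.

A component with at least $v_0$ neurons contains a tree on $v\in\{v_0,v_0+1\}$ neurons in which each neuron outside $A$ is joined to $A$ by a marked edge of the tree. To see this, grow the tree from a neuron of $A$. A new neighbour in $A$ is attached directly. A new neighbour outside $A$ has a marked synapse of $G$ leading to some $i\in A$. If $i$ is already in the tree, we attach the neighbour by this synapse. Otherwise we attach the neighbour first, and then attach $i$ to it by this synapse.

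A given tree lies in $G$ with probability $\tO(k^{-(1+\eps)(v-1)})$, as one sees by applying Lemma~\ref{lem:erasure}(ii) to its leaves one at a time. Independently, the condition on $A$ and on the marks has probability $O(f^v)$. The mean number of such trees is thus $\tO(k^{1-\eps(v-1)})=o(1)$, which proves the claim.

We now make the components independent. Reveal $G,\zeta,\zeta'$ and the marks. At all ages $s>t_1$, $s\ne t$, reveal the activities outside $V^*$ and the coins of $G\setminus G^*$. For $i\in V^*$, let $\mathcal R_i$ be the set of these ages at which some synapse of $G\setminus G^*$ incident to $i$ has its other end active, or has a successful depression coin. Reveal $x^i_s$ for $s\in\mathcal R_i$.

The synapses of $G\setminus G^*$ incident to $i$ are not written at any other age above $t_1$, whatever the activity of $i$. So $\tilde J$ is now known on $G\setminus G^*$ and does not depend on $\Theta$ there. The revealed variables are independent of $\Theta$, and the unrevealed activities are still independent Bernoulli variables. Under each hypothesis, the restrictions of $\tilde J$ to the components of $G^*$ are conditionally independent.

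Few ages have been revealed. Given a regular $x^i$, the other neurons are adjacent to $i$ in $G$ independently, each with probability $\tO(k^{-1-\eps})$. So w.o.p.\ all degrees are $\tO(Nk^{-1-\eps}+1)$. Each age then belongs to $\mathcal R_i$ independently, with probability $\tO(k^{-\eps}+f)$. Hence w.o.p.
\begin{equation}\label{eq:Ri}
|\mathcal R_i\cap(t_1,t)|\le f^{-2}/\log^4N\qquad\text{for all }i\in V^*.
\end{equation}

\textbf{4. Recognition: the contribution of a component.}
Fix a component $\mathcal C$ with fewer than $v_0$ neurons. Call an age in $(t_1,t)$ \emph{free} if it lies in no $\mathcal R_i$, $i\in\mathcal C$. At a non-free age $s\in(t_1,t)$, let $\pi_s$ be the conditional probability that some synapse of $\mathcal C$ is written. It is $O(f^2)$ if no neuron of $\mathcal C$ is revealed to be active at $s$, and $O(f)$ if exactly one is. By regularity, w.o.p.\ the sum of the $\pi_s$ over the non-free ages of $(t_1,t_1+f^{-2}]$ is $O(\log^2N)$.

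This interval therefore contains an interval $I$ of length $\lfloor f^{-2}/\log^3N\rfloor$ on which the sum is at most $1/2$. By \eqref{eq:Ri}, a fraction $1-o(1)$ of the ages in $I$ is free. Reveal the activities and coins of $\mathcal C$ at all ages in $(t_1,\min I)$. The synapses written at these ages are now known. Let $\mathcal E$ be the set of the other synapses of $\mathcal C$, and let $\Pp_0,\Pp_1$ be the conditional laws of $\tilde J|_{\mathcal E}$ under the two hypotheses.

Under the natural coupling, a synapse of $\mathcal E$ can differ only if it is written at no free age of $[\min I,t)$. There are at least $S_N/\gamma_0-2f^{-2}$ such ages, so
\begin{equation}\label{eq:tv}
\|\Pp_1-\Pp_0\|_{TV}\le v_0^2\,\lambda_1^{S_N/\gamma_0-2f^{-2}}=O(k^{-1/2}).
\end{equation}

Next, every configuration of $\mathcal E$ has probability at least $(\log N)^{-O(1)}$. Indeed, with probability at least $1/2$, nothing in $\mathcal C$ is written at the non-free ages of $I$. At each free age, independently:
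\begin{itemize}
\item some synapse of $\mathcal C$ is written with probability $O(f^2)$;
\item a given synapse is potentiated, and none is depressed, with probability at least $qf^2/2$;
\item a given synapse is depressed, and no other is written, with probability at least $cf^2/2$.
\end{itemize}
Divide the free ages of $I$ into $2|\mathcal E|$ consecutive, nearly equal pieces. Use the older pieces to potentiate each synapse of $\mathcal E$ in turn. Use the younger ones to depress those that should be $0$, and require that nothing in $\mathcal C$ be written at the remaining ages of $I$. Each piece behaves as required with probability at least a constant times $\log^{-3}N$, which gives the lower bound.

With \eqref{eq:tv}, the squared Hellinger distance therefore satisfies
\[
\sum_o\big(\sqrt{\Pp_1(o)}-\sqrt{\Pp_0(o)}\big)^2\le\sum_o\frac{(\Pp_1(o)-\Pp_0(o))^2}{\Pp_0(o)}=\tO(1/k).
\]
It is zero if $\mathcal C$ has no exposed synapse. By \eqref{eq:exposed}, with probability tending to $1$, at most $k^{1-\eps/2}$ components have one. The squared Hellinger distance is subadditive over independent components and bounds the squared total variation distance. The latter thus tends to $0$, and $t_{\rm recog}(\delta)\le t$ for large $N$. As $\eps$ is arbitrary, the proof is complete.
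\end{proof}

For comparison, we record that the classical SNR lifetime is a true upper bound for a neuron that reads only its own synapses.

\begin{proposition}\label{prop:row}
Let $t\ge(1+\eps)S_N/\gamma_0$. For any estimator of $x^1_t$ based on the cue and on $(J^{1j})_{j\ne1}$, the sum of the two errors is $1-o(1)$. In particular, $t_*\le(1+o(1))S_N/\gamma_0$ for $\delta<1/2$.
\end{proposition}
\begin{proof}
Reveal $x_s^1$ for $s\ne t$, and assume that $x^1$ is regular. Given the cue, the $J^{1j}$ are independent under each hypothesis. This is the Binomial mixture structure of \citet{AH} and \citet{Helson}.

A synapse $(1,j)$ is written at the ages $s<t$ independently, with probabilities $O(f)$. Over $[1,s]$, for $s<t$ and $s\le T$, these probabilities sum to $qf^2s+o(1)$ for potentiation and to $cf^2s+o(1)$ for depression. The mean of $J^{1j}$ is therefore bounded away from $0$ and $1$, and it differs between the hypotheses by $O((x^j_t+f)k^{-(1+\eps)/2})$. The total squared Hellinger distance has mean $O(k^{-\eps})$.
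\end{proof}

\section{Discussion}\label{sec:disc}

A stimulus goes through three periods. Up to age $S_N/\gamma$, it can be read in full from the weights. During the next $S_N/\gamma_0$ presentations, it can be recognised, although the activity of a given neuron in it can no longer be estimated. After that it cannot be told from a new stimulus. The two rates in $t_{\rm recog}$ reflect two kinds of noise. The stimuli that can be decoded destroy information at rate $\gamma f^2$, and the others do so at the SNR rate $\gamma_0f^2$.

The ideal observer lifetime is thus not an upper bound for this network. There is no conflict with the bounds proved for independent synapses \citep{LG}. Here, the updates requested at $N^2$ synapses are generated by only $N$ activities, and this redundancy makes the requests recoverable. Proposition~\ref{prop:row} shows that the gain in recall requires synapses onto other neurons.

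The formula for $\gamma$ changes at $c=(1-q)^2$. Below this value, the information is carried by synapses that survived many co-activations. Above it, the information is carried by the rare synapses that had none. In this second regime the recall lifetime does not depend on $q$ at first order, so faster potentiation costs nothing to an optimal reader.

Our results are asymptotic and concern the information present in the weights. The procedure enumerates exponentially many seeds, and we do not propose it as a neural mechanism. We do not know how far a polynomial-time procedure can see. For random intersection graphs, recovery of cliques of size much less than $\sqrt N$ is hard under the planted clique hypothesis \citep{GRS}, which suggests an obstacle when $\beta>1/2$. We have not treated repeated presentations, nor the coding level $f\asymp\log N/N$.

\appendix
\section{Proofs}\label{app}

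\subsection{Proof of Lemma~\ref{lem:poisson}}
All ages in this proof are at most $T$. Condition on $x\cap H$, and put
\[
a_j=\prod_{s\in x\cap y^j\cap H}\rho_s,\qquad X_j=\prod_{s\in (x\cap y^j)\setminus H}\rho_s .
\]
Both lie in $[0,1]$. We bound $\E\big(\sum_ja_j(X_j-\mu)\big)^L$ for a fixed even $L$.

Consider a tuple $(j_1,\dots,j_L)$ with $v$ distinct indices, of which $u$ appear only once. Then $L-v\ge(L-u)/2$. Let $\mathcal S$ be the set of non-heavy ages that belong to at least two of the $v$ histories. Regularity gives $|\mathcal S|\le L^2\log^2N$. Given $x\cap\mathcal S$, the $v$ variables $X_j$ are independent, with means
\[
\prod_{s\in x\cap\mathcal S\cap y^j}\rho_s\ \cdot\prod_{s\in y^j\setminus(H\cup\mathcal S)}\big(1-f(1-\rho_s)\big).
\]
The second product equals $\mu(1+\tO(\sqrt f))$, by regularity and because $f|H\cup\mathcal S|=\tO(f^{3/5})$. Every conditional absolute moment of $X_j-\mu$ of order at least one is thus at most $3\mu$. Say that $j$ is \emph{hit} if $x\cap\mathcal S\cap y^j\ne\emptyset$. If $j$ is not hit, the conditional mean of $X_j-\mu$ is at most $\mu\sqrt\eta$ in absolute value. Let $u'$ be the number of hit indices among those that appear once. Then
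\[
\Big|\E\prod_{l\le L}(X_{j_l}-\mu)\Big|\le(3\mu)^v\,\E\big[\eta^{(u-u')/2}\big].
\]

We sum over tuples inside the last expectation. Join $j,j'\in Q$ when $x\cap y^j\cap y^{j'}$ contains a non-heavy age. W.o.p.\ each $x\cap y^j$ has at most $2\log^2N$ non-heavy ages, and this graph then has degrees at most $2\eta m\log^2N$. If $u'$ indices of a tuple are hit, the graph induced on the tuple has a spanning forest with at least $u'/2$ edges. There are $\tO(m^v\eta^{u'/2})$ such tuples. Using $m\bar\mu\ge1/\eta$, we get
\[
\E\Big(\sum_ja_j(X_j-\mu)\Big)^L\le 1+\sum_{u,v}\tO\big((m\bar\mu)^v\eta^{u/2}\big)=\tO\big((m\bar\mu)^L\eta^{L/2}\big),
\]
where the term $1$ accounts for the failure of the degree bound. By Markov's inequality, the conclusion fails with probability $\tO(\eta^{L/6})$. Since $L$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:cancel}}
Write $\Psi_j=\Psi(x,y^j)$ and expand $\E(\sum_jv_j\Psi_j)^{L_0}$. We have $|\Psi_j|\le1$, and $\sum_jv_j^p\le\|v\|_2^p$ for $p\ge2$. So the tuples in which no index appears exactly once contribute $O(\|v\|_2^{L_0})$.

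Suppose that $j$ appears exactly once in a tuple. The expectation of the product factorises over the $d$ blocks. In a block $B$, call an age of $y^j$ \emph{private} if it belongs to no other history of the tuple. By regularity, $y^j$ has $f\Delta+\tO(f^{-1/2})$ private ages in $B$ and $O(\log^2N)$ other ages there. Condition on $x$ outside the private ages. This fixes the factors of all other indices. With probability $1-\tO(f)$, $x$ avoids the non-private ages of $y^j$ in $B$. The conditional mean of the factor of $j$ is then
\[
(1-f)^{f\Delta+\tO(f^{-1/2})}-e^{-h}=\tO(\sqrt f).
\]
Each block thus contributes $\tO(\sqrt f)$. The tuple contributes at most $\tO(f^{d/2})\le N^{-L_0}$ in absolute value. The same argument with a single index gives the last assertion of the lemma.

There are at most $N^{L_0}$ tuples, so the moment is $O(1+\|v\|_2^{L_0})$. Markov's inequality concludes, because $\eta^{L_0/6}\le N^{-11}$. \qed

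\subsection{Proof of Lemma~\ref{lem:erasure}}
We drop the index $t_1$ from $P,D,W$.

(i) Condition on $A_1,\dots,A_{t_1}$. Each weight $J^e$ is obtained from $\tilde J^e$ through an independent channel, which maps a Bernoulli law of mean $u$ to one of mean $P+Wu$. Let $\mathsf h$ be the binary entropy. The function $\mathsf h(P+Wu)-\chi\mathsf h(u)$ is convex. This is clear if $W=0$. Otherwise its second derivative is
\[
\frac{\chi}{u(1-u)}-\frac{W^2}{(P+Wu)(D+W(1-u))},
\]
which is nonnegative since $P+Wu\ge(P+W)u$ and $D+W(1-u)\ge(D+W)(1-u)$.

Let $O'$ consist of $O$ and the outputs of all other channels. Jensen's inequality, applied to $u=\Pp(\tilde J^e=1\mid\Theta,O')$, gives
\[
I(\Theta;J^e\mid O')\le\chi\, I(\Theta;\tilde J^e\mid O').
\]
The right side is the conditional information given by a channel that reveals $\tilde J^e$ with probability $\chi$ and erases it otherwise. Replacing the channels one at a time can therefore only increase the information. Once $G$ is given, $A_1,\dots,A_{t_1}$ are independent of $(\Theta,O,\tilde J)$ and can be dropped.

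(ii) Put $\tau=f^2t_1$. The pair of histories is regular w.o.p., so we may use \eqref{eq:W}. We may also assume $W>0$. Since $(P+W)+(D+W)\ge1$,
\[
\chi\le\frac{W^2}{D+W}+\frac{W^2}{P+W}.
\]
Co-activations occur independently, with probability $f$, at the active ages of the fixed history. By regularity, $\E\rho^{n(I)}=O(e^{-(1-\rho)f^2|I|})$ for every interval $I\subset[1,t_1]$ and every $\rho\in[0,1]$.

Let $t'=\lceil f^{-2}\rceil$. Then $D\ge W_{t'}\sum_{s\le t'}\kappa_s^-\ge cW_{t'}/2$. The first term is thus $O(e^{-2c\tau}(1-q)^{2n(t',t_1]})$, and its mean is $O(e^{-(2c+2q-q^2)\tau})$.

On the event $n[1,t_1]=0$, the second term is at most $W=O(e^{-c\tau})$. This event contributes $O(e^{-(1+c)\tau})$. If instead the youngest co-activation has age $s\le t_1$, then $P\ge qW_{s-1}$, and the second term is
\[
O\big(e^{-2c\tau+cf^2s}(1-q)^{2n(s,t_1]}\big).
\]
That event has probability $O(fe^{-f^2s})$ and is independent of $n(s,t_1]$. It contributes
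\[
O\big(f\,e^{-(1+c)f^2s}\,e^{-(2c+2q-q^2)(\tau-f^2s)}\big)=O(fe^{-\gamma\tau}).
\]
Summing over the $O(\tau/f)$ active ages of the fixed history ends the proof. \qed

\begin{thebibliography}{99}

\bibitem[Amit and Fusi(1994)]{AF}
Amit, D.~J. and Fusi, S. (1994). Learning in neural networks with material synapses. \emph{Neural Computation}, 6:957--982.

\bibitem[Amit and Huang(2010)]{AH}
Amit, Y. and Huang, Y. (2010). Precise capacity analysis in binary networks with multiple coding level inputs. \emph{Neural Computation}, 22:660--688.

\bibitem[Benna and Fusi(2016)]{BF}
Benna, M.~K. and Fusi, S. (2016). Computational principles of synaptic memory consolidation. \emph{Nature Neuroscience}, 19:1697--1706.

\bibitem[Cover(1972)]{Cover}
Cover, T.~M. (1972). Broadcast channels. \emph{IEEE Transactions on Information Theory}, 18:2--14.

\bibitem[Dubreuil et~al.(2014)]{DAB}
Dubreuil, A.~M., Amit, Y., and Brunel, N. (2014). Memory capacity of networks with stochastic binary synapses. \emph{PLoS Computational Biology}, 10:e1003727.

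\bibitem[Fusi(2021)]{Fusi}
Fusi, S. (2021). Memory capacity of neural network models. arXiv:2108.07839.

\bibitem[Fusi et~al.(2005)]{FDA}
Fusi, S., Drew, P.~J., and Abbott, L.~F. (2005). Cascade models of synaptically stored memories. \emph{Neuron}, 45:599--611.

\bibitem[G\"obel et~al.(2025)]{GRS}
G\"obel, A., Ruff, J., and Schiller, L. (2025). Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.

\bibitem[Goldt et~al.(2023)]{GKZB}
Goldt, S., Krzakala, F., Zdeborov\'a, L., and Brunel, N. (2023). Bayesian reconstruction of memories stored in neural networks from their connectivity. \emph{PLoS Computational Biology}, 19:e1010813.

\bibitem[Helson(2019)]{Helson}
Helson, P. (2019). A mathematical analysis of memory lifetime in a simple network model of memory. arXiv:1910.04993.

\bibitem[Lahiri and Ganguli(2013)]{LG}
Lahiri, S. and Ganguli, S. (2013). A memory frontier for complex synapses. \emph{Advances in Neural Information Processing Systems}, 26.

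\bibitem[Nikoletseas et~al.(2012)]{NRS}
Nikoletseas, S., Raptopoulos, C., and Spirakis, P.~G. (2012). Maximum cliques in graphs with small intersection number and random intersection graphs. arXiv:1204.4054.

\bibitem[Polyanskiy and Wu(2017)]{PW}
Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, pages 211--249. Springer.

\bibitem[Romani et~al.(2008)]{RAA}
Romani, S., Amit, D.~J., and Amit, Y. (2008). Optimizing one-shot learning with binary synapses. \emph{Neural Computation}, 20:1928--1950.

\bibitem[Savin et~al.(2013)]{SDL}
Savin, C., Dayan, P., and Lengyel, M. (2013). Correlations strike back (again): the case of associative memory retrieval. \emph{Advances in Neural Information Processing Systems}, 26.

\end{thebibliography}
\end{document}
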